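# A SHORT PROOF OF THE CONDITIONS FOR OPTIMAL SEARCH FOR A MOVING TARGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Stone's conditions for a search plan to maximize the probability of detecting a moving target when a prescribed positive amount of effort is spent at each time. Time and space may each be discrete or continuous. The target follows a measurable process whose position has a density or mass function at each time, and the detection function has a bounded nonnegative derivative. Under these assumptions the conditions are necessary. They are also sufficient when the detection function is concave.

The multiplier is written down as an average, and necessity follows from comparing the optimal plan with one explicit competitor, adapted from Nash's work on games. No Lagrange multiplier theorem, measurable selection, or result on stationary targets is used. A variation of the argument allows an upper bound on effort density.

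## INTRODUCTION

The algorithms of Stone, Brown, Buemi, and Hopkins in reference [a] rest on Theorem 1′ of Chapter VI of that report, which is due to Stone (see also reference [b]). The theorem says that an optimal plan searches, at each time, only where the marginal return on effort is greatest. S. S. Brown, reference [c], had treated discrete time and space with an exponential detection function.

The difficulty lies in necessity. For discrete time, reference [a] invokes a Lagrange multiplier theorem for convex programs. For continuous time there is a continuum of constraints, and the reader is sent to an argument in reference [d] that requires a measurable selection from a function space.

The closest later work, and the simplest proof known to me, is that of Stromquist and Stone, reference [e], who treat general functionals whose Gateaux differential has a kernel. See also the book by Stone, Royset, and Washburn, reference [f]. As I recall it (I have not rechecked the text), their proof locates the multiplier by essential extrema of the kernel and shows that these are measurable in time. If the conditions fail, it then extracts sets of high and low return and constructs a transfer between them that balances at every time.

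The proof of Theorem 1 below needs none of these steps. We take the multiplier to be the average return earned by the plan. We add effort wherever the return exceeds this average, and rescale to meet the budget. One identity then gives necessity for all four combinations of time and space.

The device of adding weight to better-than-average choices and renormalizing is Nash's, reference [g]. It is related to the dynamics of G. W. Brown and von Neumann, reference [h], studied for continuous strategy spaces in reference [i]. What is offered here is its use to shorten the necessity proof. The optimality conditions are not new, and the calculation of the differential and the sufficiency argument are standard. Reference [a] credits the idea of the latter to D. H. Wagner.

The first section states the problem and the second proves the theorem. The third adds a bound on effort density, and the fourth recovers the condition for exponential detection.

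## Problem Statement

The search space $Y$ is either Euclidean $n$-space with Lebesgue measure or a countable set with counting measure. Time ranges over either $[0,T]$ with Lebesgue measure or $\{0,\dots,T\}$ with counting measure, where $T<\infty$. We write $[0,T]$, $dy$, and $dt$ in every case. "Almost everywhere" (a.e.) refers to these measures and their product.

**Target motion.** The target's position $X_t$ has density $p_t$ with respect to $dy$. The process is measurable, that is, $X_t(\omega)$ is jointly measurable in $(t,\omega)$. This is automatic in discrete time and for right-continuous paths. Reference [a] mentions only measurability of the paths, but joint measurability is the standard hypothesis behind its interchange of expectation and time integration. An example at the end of the second section shows that measurability of the paths alone is not enough.

**Search plans.** Let $F^+$ consist of the Borel functions $\psi:Y\times[0,T]\to[0,\infty)$ that are integrable in $y$ for each $t$ and satisfy

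$$\|\psi\|\equiv\int \operatorname*{ess\,sup}_{y}\psi(y,t)\,dt<\infty .$$

Given the effort $m(t)>0$ available at each time, put

$$\Psi(m)=\Big\{\psi\in F^+:\int\psi(y,t)\,dy=m(t)\text{ for all }t\Big\}.$$

This class is convex.

**Detection function.** Let $b:[0,\infty)\to[0,1]$ be differentiable, with $0\le b'\le\kappa<\infty$. Let the sweep width $W$ be a bounded nonnegative Borel function on $Y$. The effort that falls on the target and the probability of detection are

$$Z[\psi]=\int W(X_t)\,\psi(X_t,t)\,dt,\qquad P_T[\psi]=E\big[b(Z[\psi])\big].$$

Because each $X_t$ has a density, Tonelli's theorem gives

$$E\big[Z[\psi]\big]\le(\sup W)\,\|\psi\|<\infty\qquad\text{for }\psi\in F^+. \tag{1}$$

A plan is *$T$-optimal* within a class if it maximizes $P_T$ over that class.

## Necessary and Sufficient Conditions

Fix $\psi^*\in\Psi(m)$ and write $Z^*=Z[\psi^*]$. The marginal return on effort at $(y,t)$ is

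$$D(y,t)=E\big[b'(Z^*)\mid X_t=y\big]\,W(y)\,p_t(y), \tag{2}$$

with $D=0$ where $p_t(y)=0$. This is $D_T(\psi^*,y,t)$ of reference [a]. As there, it is assumed to be well defined, which we take to mean that a finite, nonnegative, jointly Borel version has been chosen.

**Differential of $P_T$.** For $\psi\in F^+$, let $L[\psi]=\iint D\psi\,dy\,dt$. Conditioning on $X_t$, and then using Tonelli's theorem and (1), we obtain

$$L[\psi]=\int E\big[b'(Z^*)\,W(X_t)\,\psi(X_t,t)\big]\,dt=E\big[b'(Z^*)\,Z[\psi]\big]<\infty. \tag{3}$$

For $0<\epsilon\le1$, the quotient $\{b(Z^*+\epsilon(Z[\psi]-Z^*))-b(Z^*)\}/\epsilon$ is bounded in absolute value by the integrable variable $\kappa|Z[\psi]-Z^*|$. Dominated convergence and (3) give

$$\lim_{\epsilon\downarrow0}\frac{P_T[\psi^*+\epsilon(\psi-\psi^*)]-P_T[\psi^*]}{\epsilon}=L[\psi]-L[\psi^*]. \tag{4}$$

**THEOREM 1.** *Under the above assumptions, if $\psi^*$ is $T$-optimal within $\Psi(m)$, then there is a function $\lambda:[0,T]\to[0,\infty)$ such that, for a.e. $(y,t)$,*

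$$\begin{aligned}D(y,t)&=\lambda(t)&&\text{if }\psi^*(y,t)>0,\\ D(y,t)&\le\lambda(t)&&\text{if }\psi^*(y,t)=0.\end{aligned} \tag{5}$$

*Conversely, if such a function exists and $b$ is concave, then $\psi^*$ is $T$-optimal within $\Psi(m)$.*

**Proof of sufficiency.** Let $\psi\in\Psi(m)$. By (5), for a.e. $t$,

$$\int D\psi\,dy\le\lambda(t)\,m(t)=\int D\psi^*\,dy .$$

Hence $L[\psi]\le L[\psi^*]$. A concave function lies below its tangents, so

$$P_T[\psi]-P_T[\psi^*]\le E\big[b'(Z^*)(Z[\psi]-Z^*)\big]=L[\psi]-L[\psi^*]\le0. \tag{6}$$

**Proof of necessity.** Define

$$\lambda(t)=\frac1{m(t)}\int D(y,t)\,\psi^*(y,t)\,dy .$$

By Tonelli's theorem, $m=\int\psi^*dy$ and $\lambda$ are Borel. By (3), $\lambda$ is finite outside a null set of times, on which we reset it to $0$. Thus

$$\int(D-\lambda)\,\psi^*\,dy=0\qquad\text{for a.e. }t. \tag{7}$$

Fix an integrable Borel function $w:Y\to(0,1]$, such as $e^{-|y|^2}$ in Euclidean space or $2^{-j}$ on the $j$th cell. Put

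$$h=w\,\mathbf 1_{\{D>\lambda\}},\qquad H(t)=\int h(y,t)\,dy,\qquad \psi=\frac{m}{m+H}\,(\psi^*+h).$$

The function $\psi$ is Borel, spends exactly $m(t)$ at each time, and satisfies $0\le\psi\le\psi^*+1$. So $\psi\in\Psi(m)$. Using (7) in each equality, we have for a.e. $t$

$$\int D\,(\psi-\psi^*)\,dy=\int(D-\lambda)\,\psi\,dy=\frac{m}{m+H}\int(D-\lambda)^+\,w\,dy. \tag{8}$$

By (4) and the optimality of $\psi^*$, the integral of (8) over time is at most $0$. Since $w$ and $m/(m+H)$ are positive, $D\le\lambda$ a.e. The integrand in (7) is therefore nonpositive and must vanish a.e., so $D=\lambda$ a.e. where $\psi^*>0$. This proves the theorem. ∎

**Scope of the theorem.** With $W\equiv1$, Theorem 1 gives Theorem 1′ of Chapter VI of reference [a], including the supplement that necessity holds without concavity in Euclidean space. The proof shows that concavity is not needed for necessity in discrete space either.

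**Measurability of the motion.** The following example explains our reading of the hypothesis on $X$. Let $\Omega$ be the collection of countable subsets of $[0,1]$. Call a subset of $\Omega$ *large* if, for some countable $C\subset[0,1]$, it contains every $\omega\supseteq C$. Countable intersections of large sets are large and nonempty. The large sets and their complements therefore form a $\sigma$-algebra, on which we define a probability by giving each large set the value $1$.

Take $Y=\{1,2\}$, and let $X_t(\omega)=1$ if $t\in\omega$ and $X_t(\omega)=2$ otherwise. Every path is Borel and lies in cell 2 at almost all times, yet $p_t(1)=1$ for every $t$. Let $T=1$, $m\equiv W\equiv1$, and $b(z)=1-e^{-z}$. The plan that searches only cell 1 satisfies (5) with $\lambda\equiv1$ and has detection probability $0$. The plan that searches only cell 2 has detection probability $1-e^{-1}$. Thus the theorem is false if only the paths are assumed measurable.

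## Plans with Bounded Effort Density

Reference [a] remarks that a bound $\psi\le B$, with $0<B<\infty$, can also be handled. Here the multiplier need not be the average return, so we instead move effort from each point to every better point that has room for it. This is a form of the pairwise comparison rule of Smith, reference [j], treated for continuous strategy spaces by Cheung, reference [k].

**THEOREM 2.** *Retain the assumptions of Theorem 1, and let $\psi^*$ belong to $\Psi(m,B)=\{\psi\in\Psi(m):\psi\le B\}$. If $\psi^*$ is $T$-optimal within $\Psi(m,B)$, then there is a function $\lambda:[0,T]\to[0,\infty)$ such that, for a.e. $(y,t)$,*

$$\begin{aligned}D(y,t)&\ge\lambda(t)&&\text{if }\psi^*(y,t)>0,\\ D(y,t)&\le\lambda(t)&&\text{if }\psi^*(y,t)<B.\end{aligned} \tag{9}$$

*The converse holds when $b$ is concave.*

**Proof of sufficiency.** For $\psi\in\Psi(m,B)$, condition (9) gives $(D-\lambda)(\psi-\psi^*)\le0$ a.e. Integrating over $y$ removes $\lambda$, and integrating next over $t$ gives $L[\psi]\le L[\psi^*]$. Now apply (6).

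**Proof of necessity.** Choose $w$ as before, with $\int w\,dy\le1$. Put $u=\min(\psi^*,w)$, $v=\min(B-\psi^*,w)$, and

$$k(x,y,t)=u(x,t)\,v(y,t)\,\mathbf 1_{\{D(y,t)>D(x,t)\}},$$

$$\psi(y,t)=\psi^*(y,t)+\int k(x,y,t)\,dx-\int k(y,x,t)\,dx .$$

The two integrals are at most $v(y,t)$ and $u(y,t)$, respectively, and they have the same finite total over $y$. Hence $\psi\in\Psi(m,B)$. Since $L[w]<\infty$ by (3), Fubini's theorem applies, and (4) yields

$$0\ge L[\psi]-L[\psi^*]=\iiint u(x,t)\,v(y,t)\,\big(D(y,t)-D(x,t)\big)^+dx\,dy\,dt. \tag{10}$$

Let $\lambda(t)$ be the essential infimum of $D(\cdot,t)$ on $\{x:\psi^*(x,t)>0\}$. It is finite because $m(t)>0$. It is Borel because $\lambda(t)<r$ exactly when $\int\psi^*\mathbf 1_{\{D<r\}}\,dx>0$. The first line of (9) holds by definition.

The integrand in (10) vanishes a.e. So for a.e. $(y,t)$ with $\psi^*(y,t)<B$, we have $D(y,t)\le D(x,t)$ for a.e. $x$ with $\psi^*(x,t)>0$. This gives the second line of (9). ∎

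## The Case of Exponential Detection

Suppose that time is discrete and $b(z)=1-e^{-z}$. Define

$$\tilde g_t(y)=E\Big[\exp\Big(-\sum_{s\ne t}W(X_s)\,\psi^*(X_s,s)\Big)\,\Big|\,X_t=y\Big]\,p_t(y),\qquad K(t)=\int\tilde g_t\,dy>0 .$$

Then $g_t=\tilde g_t/K(t)$ is the density of $X_t$ given that the search fails at every time other than $t$. Equation (2) becomes

$$D(y,t)=K(t)\,g_t(y)\,W(y)\,e^{-W(y)\psi^*(y,t)}. \tag{11}$$

Substituting (11) in (5) gives Theorem 2 of Chapter VI of reference [a]. It also gives the form of the conditions used by the algorithms of that report.

**COROLLARY.** *In discrete time, with exponential detection and bounded $W$, a plan $\psi^*\in\Psi(m)$ is $T$-optimal within $\Psi(m)$ if and only if, for each $t$, $\psi^*(\cdot,t)$ is optimal among essentially bounded allocations of effort $m(t)$ for a stationary target with density $g_t$.*

**Proof.** The stationary problem is the case of Theorem 1 with a single time period. By (11), its marginal return at the allocation $\psi^*(\cdot,t)$ is $D(\cdot,t)/K(t)$. Its optimality condition is therefore condition (5) at time $t$, with multiplier $\lambda(t)/K(t)$. Applying Theorem 1 to the moving target completes the proof. ∎
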